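# Lower Bounds on the Number of Set Operations for Invariance in Constrained Switching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal invariant multi-set of a stable linear constrained switching system is computed by a backward iteration. Suppose that the iteration is known to terminate within $k$ iterations. For a single mode, Athanasopoulos, Smpoukis and Jungers showed that about $2\sqrt k$ steps suffice, and they suggested an extension to switching systems. We study how far such accelerations can go when a step may intersect the preimages of two available sets under arbitrary square matrices. First, the worst case for one mode is exactly $\lceil\log_2(k+1)\rceil$ steps. For a fixed strongly connected graph, it has order $\log k$ if the admissible sequences have zero entropy, and order $k$ otherwise. Second, under arbitrary switching among $N$ modes, where the classical iteration uses $Nk$ steps, the worst case lies between $(N-11)k$ and $(N-1)k+\lceil\log_2(k+1)\rceil$. The upper value is the exact worst case for computing the $k$-th iterate when termination is not assumed. The lower bounds hold for disturbance-free systems in $\mathbb R^3$ that depend on $k$ and have convex semi-algebraic constraints. We give applications to dwell time specifications and to box constraints.

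## 1 Introduction

Maximal invariant sets are usually obtained by propagating the constraints backward in time until no new constraint appears (Gilbert and Tan, 1991; Blanchini and Miani, 2008). Athanasopoulos, Smpoukis and Jungers (2017), cited below as ASJ, extended this method to switching sequences constrained by a graph and bounded the number $k$ of iterations a priori.

They also observed that the iterations need not be performed one at a time. For a linear system, their $T$-product Lift yields the maximal invariant set after $\lceil2\sqrt k-1\rceil$ *basic iterations*, that is, preimages under a matrix (ASJ, Proposition 10). Their Remark 7 suggests that the reasoning may extend to constrained switching. With $N$ modes, however, one sweep of the lifted system can involve $N^T$ preimages. We ask whether any rearrangement of the computation reduces the total number of set operations.

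Related work addresses other costs. Ossareh and Kolmanovsky (2023) bound $k$ for linear systems. Ahmadi and Günlük (2018) bound it as well and prove that testing membership in the maximal invariant set is NP-hard in general. Wang and Axehill (2026) compare the cost per iteration of polyhedral implementations. We know of no earlier lower bound on the number of set operations. The closest analogues concern shortest paths (Jukna and Schnitger, 2016; Eppstein, 2023) and grammars that cover a finite language (Hetzl and Wolfsteiner, 2019).

We count *steps* of the form $M^{-1}\mathcal Z\cap M'^{-1}\mathcal Z'$, where $\mathcal Z,\mathcal Z'$ are already available. The matrices need not be products of the modes, and they may be chosen with full knowledge of the answer. The contributions, summarized in Table 1, are as follows.

- On every strongly connected graph, the worst case has order $\log k$ or order $k$, and the entropy decides which. A square-root acceleration is therefore impossible on every graph of positive entropy.
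- Under arbitrary switching, at least $(N-11)k$ steps can be necessary. Counting constraints gives only about $k\log_2N$. The stronger bound uses a system on which arbitrary matrices are no more useful than products of the modes.
- For the $k$-th iterate on a graph with distinct labels, the worst case is $(|\mathcal E|-|\mathcal V|)k+\Theta(\log k)$. For arbitrary switching we find it exactly.

| Switching | Earlier count | Upper bound | Lower bound |
|---|---|---|---|
| One mode | about $2\sqrt k$ | $\ell(k)$ | $\ell(k)$ |
| Arbitrary, two modes | $2k$ | $k+\ell(k)$ | $k+1$ |
| Arbitrary, $N$ modes | $Nk$ | $(N-1)k+\ell(k)$ | $\max\{N-11,\log_2N\}\,k$ |
| Two modes, minimum dwell time $\tau$ | order $k$ | $(1+o(1))\frac{\log_2\tau}{\tau}k$ | $(1-o(1))\frac{\log_2\tau}{\tau}k$ |

*Table 1. Worst-case number of steps for the maximal invariant multi-set, with $\ell(k)=\lceil\log_2(k+1)\rceil$. The last row assumes a common constraint set, with $k\to\infty$ and then $\tau\to\infty$.*

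**Outline.** Section 2 fixes the setting and the cost model. Section 3 gives the upper bounds, and Section 4 constructs the examples. Sections 5 and 6 contain the lower bounds, Section 7 the applications and Section 8 the conclusions. The proofs are collected in the Appendix.

**Remark 1.** As in ASJ, every operation has unit cost however complicated its operands are. The upper bounds are therefore not bounds on running time.

## 2 Preliminaries

The Euclidean ball of radius $r$ is $\mathbb B(r)$, and $\mathbb B=\mathbb B(1)$. A C-set is a compact convex neighbourhood of the origin. For any square matrix $M$, singular or not, $M^{-1}\mathcal Z=\{x:Mx\in\mathcal Z\}$. We write $\ell(k)=\lceil\log_2(k+1)\rceil$ and always take $k\ge1$.

### 2.1 System and Assumptions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a directed graph whose edges $(j,d,\sigma)$ carry labels $\sigma\in\{1,\dots,N\}$. The System is
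$$x(t+1)=A_{\sigma(t)}x(t)+w(t),\qquad (z(t),z(t+1),\sigma(t))\in\mathcal E,$$
with $w(t)\in\mathcal W_{\sigma(t)}$ and constraints $x(t)\in\mathcal X_{z(t)}\subset\mathbb R^n$. It is *nominal* if every $\mathcal W_\sigma$ is $\{0\}$. The following assumptions hold throughout.

**Assumption 1.** The sets $\mathcal X_j$ are C-sets.

**Assumption 2.** Without disturbances, the System is exponentially stable.

**Assumption 3.** The graph is strongly connected and has at least one edge.

Arbitrary switching corresponds to one node with $N$ loops that have distinct labels.

For a word $u=\sigma_1\cdots\sigma_l$, let $|u|=l$ and $A_u=A_{\sigma_l}\cdots A_{\sigma_1}$. Let $\mathcal L^j$ be the set of labels of walks from $j$, including the empty word. Its words of length at most $l$ form $\mathcal L^j_l$.

If $a_l$ is the number of words of length $l$ in $\bigcup_j\mathcal L^j$, the *entropy* is $h(\mathcal G)=\lim_l l^{-1}\log_2a_l$. By submultiplicativity, $a_l\ge2^{h(\mathcal G)l}$.

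### 2.2 Reachability mappings

Let $\mathcal C(\sigma,\mathcal Z)=\{x:A_\sigma x+\mathcal W_\sigma\subseteq\mathcal Z\}$ and $\mathcal C(\sigma u,\mathcal Z)=\mathcal C(\sigma,\mathcal C(u,\mathcal Z))$, with the empty word acting as the identity. These mappings commute with intersections. For a nominal System, $\mathcal C(u,\mathcal Z)=A_u^{-1}\mathcal Z$. The backward iteration is
$$\mathcal B_0^j=\mathcal X_j,\qquad \mathcal B^j_{l+1}=\mathcal X_j\cap\bigcap_{(j,d,\sigma)\in\mathcal E}\mathcal C(\sigma,\mathcal B_l^d).\tag{1}$$
Thus $\mathcal B_l^j$ is the intersection of the sets $\mathcal C(u,\mathcal X_d)$ over all walks from $j$ of length at most $l$, where $u$ is the label of the walk and $d$ is its last node.

The iteration *terminates by $k$* if $\mathcal B^j_{k+1}=\mathcal B^j_k$ for all $j$. In that case $\{\mathcal B_k^j\}$ is the maximal admissible invariant multi-set $\{\mathcal S_M^j\}$.

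### 2.3 Schemes and diagrams

**Definition 1 (Scheme).** A *scheme with $m$ steps* is a list of $m$ sets of the form
$$M^{-1}\mathcal Z\cap M'^{-1}\mathcal Z',$$
where $M,M'$ are arbitrary real $n\times n$ matrices and $\mathcal Z,\mathcal Z'$ are constraint sets or earlier members of the list. It *computes* a multi-set if each member of that multi-set is a preimage of a listed set or of a constraint set.

Iteration (1) uses $|\mathcal E|k$ steps. In Proposition 10 of ASJ, each basic iteration comes with one intersection and is one step.

**Definition 2 (Worst case).** Let $I(\mathcal G,k)$ be the least $m$ such that every nominal System on $\mathcal G$, of any dimension, whose iteration terminates by $k$ has a scheme with at most $m$ steps computing $\{\mathcal S^j_M\}$. Define $J(\mathcal G,k)$ in the same way for computing $\{\mathcal B^j_k\}$, without assuming termination.

Clearly $I\le J$.

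A *diagram* is a finite acyclic graph with three kinds of vertices:

- *sources*, with one outgoing edge and no incoming edge;
- *gates*, with two outgoing edges;
- one *sink*.

Gates that cannot be reached from a source are discarded. A path is *complete* if it joins a source to the sink.

A scheme defines a diagram with a source $s_j$ for each node $j$ and a gate for each step. Edges point to the operands and carry the corresponding matrices. The sink stands for the constraint sets. For a path $\pi=e_1\cdots e_r$, put $M_\pi=M_{e_r}\cdots M_{e_1}$. The set computed for node $j$ is
$$\bigcap_\pi M_\pi^{-1}\mathcal X_{d(\pi)},\tag{2}$$
where $\pi$ ranges over the complete paths from $s_j$ and $\mathcal X_{d(\pi)}$ is the operand of the last edge.

In a *word diagram*, the edges carry words, possibly empty, instead of matrices. A complete path *reads* the concatenation of its labels.

## 3 Upper bounds

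The following bound applies repeated doubling, which is standard in fixed point computations (see, e.g., Burch et al., 1992). The later sections show how little room it leaves.

**Proposition 1.** *For every graph,*
$$J(\mathcal G,k)\le(|\mathcal E|-|\mathcal V|)k+|\mathcal V|\,\ell(k).$$
*If $h(\mathcal G)=0$, then $J(\mathcal G,k)\le|\mathcal V|^2\ell(k)$.*

The schemes in this proposition and in Proposition 2(i) use only matrices $A_u$. They remain valid with disturbances if $A_u^{-1}\mathcal Z$ is replaced by $\mathcal C(u,\mathcal Z)$.

## 4 The Rotation Systems

### 4.1 Construction

The group $SO(3)$ contains a free group of rank two (Świerczkowski, 1958), and hence free groups of every finite rank. Fix rotations $R_1,\dots,R_N$ that freely generate such a group. For $g$ in the free group $F$ on the labels, define $R_g$ by the rule $R_{gg'}=R_{g'}R_g$.

Choose unit vectors $q_0,\dots,q_3$, with $q_1,q_2,q_3$ linearly independent, such that for all $g\in F$ and all $i,i'$:

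- **(G1)** $\langle q_i,R_gq_{i'}\rangle\ne\pm1$, unless $g=1$ and $i=i'$;
- **(G2)** for $s\in\{2,3\}$, $\langle q_i,R_gq_{i'}\rangle\neq\langle q_1,q_s\rangle$, unless $g=1$ and $\{i,i'\}=\{1,s\}$.

Each excluded equality is a nontrivial analytic equation on the connected manifold $(S^2)^4$. There are countably many, so almost every choice works. After an orthogonal change of coordinates, $q_0=(1,0,0)$.

Fix $\mathcal G$ and $k$. For $\lambda\in(0,1)$, put
$$K=3k(|\mathcal E|k+1)+1,\qquad a=\lambda^{k+1/2},\qquad \eta=(a-\lambda^{k+1})/3,$$
$$f(x)=x_1+\eta\left(x_2^2+\tfrac13x_2^3+x_3^4+\tfrac15x_3^5\right),$$
$$\mathcal P=\{x\in\mathbb B:f(x)\le a\},\qquad \mathcal Q=\{x\in\mathbb B:\langle q_i,x\rangle\le\lambda^K,\ i=1,2,3\}.$$

We consider three nominal Systems with modes $A_\sigma=\lambda R_\sigma$. Each has a *target* multi-set $\{\mathcal T^j\}$.

- **System A:** $\mathcal X_j=\mathcal P$, with target $\mathcal T^j=\mathcal S_M^j$.
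- **System B:** $\mathcal X_j=\mathcal P\cap\bigcap_{u\in\mathcal L^j}A_u^{-1}\mathcal Q$, with target $\mathcal T^j=\mathcal S_M^j$.
- **System C:** $\mathcal X_j=\mathcal P\cap\mathcal Q$, with target $\mathcal T^j=\mathcal B_k^j$.

All statements about these Systems hold for $\lambda$ sufficiently close to one. The threshold depends on $\mathcal G$, $k$, the rotations and the vectors $q_i$, but not on the scheme.

The *cut* $(u,0)$ is the set $\{x\in\mathbb B:f(A_ux)>a\}$. For $i=1,2,3$, the cut $(u,i)$ is $\{x\in\mathbb B:\langle q_i,A_ux\rangle>\lambda^K\}$. Put $p(u,i)=R_u^\top q_i$ and $\delta=(2-2\lambda^K)^{1/2}$.

**Fact 1.** *The three Systems satisfy Assumptions 1–3, and the following hold.*

*(i) The target $\mathcal T^j$ is $\mathbb B$ with finitely many cuts removed. These are the cuts $(u,0)$ with $u\in\mathcal L^j_k$, together with the cuts $(u,i)$, $i\geq1$, with $u\in\mathcal L^j_K$ for System B and with $u\in\mathcal L_k^j$ for System C.*

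*(ii) The cut $(u,i)$ lies within distance $\delta$ of $p(u,i)$. The points $\pm p(u,i)$ with $|u|\le K$ are more than $3\delta$ apart.*

*(iii) For Systems A and B, the iteration terminates by $k$ and not earlier.*

### 4.2 Rigidity

The curved cuts force every short product of the modes to appear in any computation of the target.

**Lemma 1.** *Consider System A, B or C. If $\mathcal T^j$ is a finite intersection of the form (2), then every $A_u$ with $u\in\mathcal L_k^j$ is one of the matrices $M_\pi$.*

The flat cuts restrict the other products that a scheme can form. This allows us to replace its matrices by words.

**Lemma 2.** *Suppose that a scheme with $m\le|\mathcal E|k$ steps computes the target of System B or C. Then there is a word diagram with at most $m$ gates such that the set $\mathcal D^j$ of words read from $s_j$ satisfies, for every $j$,*
$$\mathcal L_k^j\subseteq\mathcal D^j\subseteq\mathcal L^j\ \text{ for System B},\qquad \mathcal D^j=\mathcal L^j_k\ \text{ for System C}.$$

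## 5 The maximal invariant multi-set

### 5.1 The entropy bound

**Theorem 1.** *Every scheme that computes the maximal invariant multi-set of System A has at least*
$$\log_2\max_j|\mathcal L_k^j|\ \ge\ h(\mathcal G)k-\log_2|\mathcal V|$$
*steps. The same bound holds for the number of basic iterations, with arbitrary matrices, when intersections are free.*

Since $|\mathcal L_k^j|\geq k+1$, Theorem 1 and Proposition 1 give a dichotomy.

**Corollary 1.** *For a fixed graph, $I(\mathcal G,k)=\Theta(\log k)$ if $h(\mathcal G)=0$, and $I(\mathcal G,k)=\Theta(k)$ otherwise.*

**Remark 2.** ASJ state their acceleration in terms of the a priori bound $\lceil\log_\rho(R/(\Gamma c))\rceil$. Here $\|x(t)\|\le\Gamma\rho^t\|x(0)\|$, and $R,c$ are the inner and outer radii of the constraint set. System A has $\Gamma=c=1$, $\rho=\lambda$ and $\lambda^{k+1}\le R\le a$, so this bound equals $k+1$. Theorem 1 thus also excludes a square-root acceleration relative to the a priori bound when $h(\mathcal G)>0$.

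### 5.2 Many modes

Words longer than $k$ give redundant constraints, so a scheme is free to generate them. This lets one gate serve several time instants, and Section 7.2 shows that the saving can be large. The next lemma limits the saving when all words are admissible.

**Lemma 3.** *Consider a word diagram with one source, whose outgoing edge has an empty label. If it reads all words of length $k$ over a set of $N\ge12$ letters, then it has more than $(N-11)k$ gates.*

**Theorem 2.** *Suppose that the edges of $\mathcal G$ have distinct labels, and let $N_j$ be the number of loops at node $j$. Every scheme that computes the maximal invariant multi-set of System B has at least*
$$k\sum_{j\in\mathcal V}\max\{N_j-11,0\}$$
*steps. Consequently, under arbitrary switching among $N$ modes,*
$$\max\{N-11,\log_2N\}\,k\ \le\ I(\mathcal G,k)\ \le\ (N-1)k+\ell(k).$$

In the worst case, therefore, no scheme saves more than eleven of the $N$ steps per iteration that (1) uses.

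## 6 The $k$-th iterate

The set $\mathcal B^j_k$ consists of the states that are safe up to time $k$. If termination is not assumed, longer words are no longer redundant, and the count can be made sharp.

**Theorem 3.** *Suppose that the edges of $\mathcal G$ have distinct labels. Every scheme that computes $\{\mathcal B_k^j\}$ for System C has at least $(|\mathcal E|-|\mathcal V|)k+\ell(k)$ steps. Hence*
$$\ell(k)\le J(\mathcal G,k)-(|\mathcal E|-|\mathcal V|)k\le|\mathcal V|\,\ell(k).$$
*Under arbitrary switching among $N\ge1$ modes,*
$$J(\mathcal G,k)=(N-1)k+\lceil\log_2(k+1)\rceil.$$

## 7 Applications

### 7.1 Linear systems

**Corollary 2.** *For one node with one loop, $I(\mathcal G,k)=\ell(k)$. Moreover, consider a procedure with free intersections that computes the maximal invariant set of System A, and suppose that its basic iterations use at most $r$ different matrices. Then it performs at least $r\big((k+1)^{1/r}-1\big)$ basic iterations.*

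The method of ASJ uses two matrices, $A$ and its $T$-th power. By Remark 2, their count on System A is $\lceil2\sqrt{k+1}-1\rceil$. It is therefore within one basic iteration of the optimum for two matrices.

### 7.2 Minimum dwell time

Consider two modes with dwell time $\tau\ge2$ and a common constraint set $\mathcal X$. The graph in Section 7.1 of ASJ is a cycle on the nodes $1,\dots,2\tau$. Its first $\tau$ edges have label 1 and the others have label 2. There is also a loop with label 1 at node $1$, and a loop with label 2 at node $\tau+1$.

**Proposition 2.** *(i) If the iteration terminates by $k$, the maximal invariant multi-set can be computed in at most*
$$(k/\tau+1)(\log_2\tau+3)+4\ell(k)+2\tau+1$$
*steps.*

*(ii) System A on this graph requires at least $\lfloor k/(\tau+s)\rfloor\log_2s$ steps, for every integer $s\ge1$.*

With $s=\lceil\tau/\log_2\tau\rceil$, the two bounds give the last row of Table 1. In comparison, the Reduced System of ASJ needs more than $k-\tau$ iterations on System A, since by Lemma 1 it must produce $A_1^k$.

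### 7.3 Box constraints

For two modes, the absence of a sublinear scheme does not depend on curved constraints. Identify $x\in\mathbb R^3$ with the polynomial of degree at most two whose values at $-1,0,1$ are $x_1,x_2,x_3$. Consider arbitrary switching between the two scaled subdivision maps
$$(A_\pm x)(\xi)=\lambda\,x\big((\xi\pm1)/2\big),\qquad 1/\lambda=1+4^{-k}/2,$$
with $\mathcal X=[-1,1]^3$ and no disturbance. The matrices are rational, and they contract the supremum norm on $[-1,1]$ by the factor $\lambda$.

**Proposition 3.** *For this System the iteration terminates by $k$, and every scheme that computes the maximal invariant set has at least $k-\frac12\log_2k-3$ steps.*

## 8 Conclusions

The square-root acceleration of ASJ improves to a logarithmic one exactly on the graphs of zero entropy. On every other graph, the worst-case number of steps is linear in $k$. Under arbitrary switching with many modes, the classical iteration is optimal up to a factor that tends to one, even against schemes that use arbitrary matrices.

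Two questions remain open. We have not determined whether $I(\mathcal G,k)/k$ tends to $N-1$ under arbitrary switching with $N\ge3$. Our proofs of Theorems 2 and 3 also do not cover polyhedral constraint sets.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

For a multi-set $\mathcal Z$, let $(\operatorname{Pre}\mathcal Z)^j=\bigcap_{(j,d,\sigma)\in\mathcal E}\mathcal C(\sigma,\mathcal Z^d)$. With intersections taken node by node, $\mathcal B_l=\bigcap_{t=0}^l\operatorname{Pre}^t\mathcal B_0$. Hence
$$\mathcal B_{l+s}=\mathcal B_l\cap\operatorname{Pre}^s\mathcal B_l\qquad(1\le s\le l+1).\tag{3}$$
Starting from $l=0$, we reach $l=k$ with $\ell(k)$ uses of (3), whose values of $s$ sum to $k$.

Keep each set in the form $\mathcal C(u,\mathcal Z)$ with $\mathcal Z$ available. Applying a further mapping only changes $u$, and intersecting $d$ such sets takes $d-1$ steps. Thus $\operatorname{Pre}$ costs $|\mathcal E|-|\mathcal V|$ steps, and the outer intersection in (3) costs $|\mathcal V|$. This proves the first bound.

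Suppose that some $\mathcal L^j$ contains two different words of equal length. Extend them to labels $u,v$ of closed walks at $j$. Then $uv$ and $vu$ are different labels of closed walks of equal length, so $h(\mathcal G)>0$.

If $h(\mathcal G)=0$, each $\mathcal L^j$ therefore has a single word of length $s$. Then $(\operatorname{Pre}^s\mathcal B_l)^j$ is an intersection of at most $|\mathcal V|$ preimages, and (3) costs at most $|\mathcal V|^2$ steps. ∎

### A.2 Proof of Fact 1

On $\mathbb B$, the polynomial multiplying $\eta$ in $f$ is convex and takes values in $[0,3]$. Hence $\mathcal P$ is convex and contains $\mathbb B(\lambda^{k+1})$. All the constraint sets are compact, convex and contain $\mathbb B(\lambda^K)$. Stability follows from $\|A_\sigma\|=\lambda$.

(i) We have $A_u\mathbb B\subseteq\mathcal P$ if $|u|>k$, and $A_u\mathbb B\subseteq\mathcal Q$ if $|u|\ge K$. If a walk from $j$ to $d$ has label $u$, then $u\mathcal L^d\subseteq\mathcal L^j$. So in System B the iteration adds no constraint derived from $\mathcal Q$. This proves (i), and also termination by $k$ for Systems A and B.

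(ii) A point $x$ of the cut $(u,i)$ satisfies $\lambda^{|u|}\langle p(u,i),x\rangle>\lambda^K$. For $i=0$, this uses $a-3\eta=\lambda^{k+1}\ge\lambda^K$. Therefore $\|x-p(u,i)\|^2\le2-2\lambda^K=\delta^2$. The finitely many points $\pm p(u,i)$ are distinct by (G1) and do not depend on $\lambda$, while $\delta\to0$ as $\lambda\to1$.

(iii) If $u\in\mathcal L^j$ has length $k$, then $p(u,0)$ lies in the cut $(u,0)$ and in no other. Hence $\mathcal B_{k-1}^j\ne\mathcal B_k^j$. ∎

### A.3 Proof of Lemma 1

Fix $u\in\mathcal L_k^j$. The surface $\Sigma=\{x:f(A_ux)=a\}$ contains the point $x^*=a\lambda^{-|u|}p(u,0)$. This point is interior to $\mathbb B$ and within $1-\lambda^K\le\delta$ of $p(u,0)$. By Fact 1, $\mathcal T^j$ coincides with $\{x:f(A_ux)\le a\}$ near $x^*$. Since $\partial f/\partial x_1=1$, a nonempty open piece of $\Sigma$ lies on the boundary of $\mathcal T^j$.

Each constraint set is defined by finitely many inequalities $\phi\le0$ with $\phi(0)<0$, where $\phi$ is affine, or $\|x\|^2-1$, or $f-a$. At every boundary point of $\mathcal T^j$, one of the finitely many polynomials $\phi\circ M_\pi$ vanishes. The surface $\Sigma$ is a linear image of the graph of a polynomial on $\mathbb R^2$. Hence one of these polynomials vanishes on all of $\Sigma$.

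For that polynomial, put $M=M_\pi A_u^{-1}$. Then $\phi\circ M$ is nonzero and vanishes on $\{f=a\}$. Since $f-a$ is monic of degree one in $x_1$, it divides $\phi\circ M$.

Comparing total degrees gives $\phi=f-a$ and $\phi\circ M=c\,(f-a)$ for a constant $c$. Evaluation at the origin gives $c=1$. The homogeneous parts of degrees 1, 3 and 5 now give
$$(Mx)_1=x_1,\qquad (Mx)_2^3=x_2^3,\qquad (Mx)_3^5=x_3^5.$$
Thus $M$ is the identity. ∎

### A.4 Proof of Lemma 2

The constants in $O(\delta)$ below do not depend on $\lambda$ or on the scheme.

By Lemma 1, for each $j$ and each $u\in\mathcal L^j_k$ we can select a complete path from $s_j$ with matrix $A_u$. Delete all edges and vertices that lie on no selected path. The remaining matrices are invertible. From now on, all paths lie in the remaining graph.

*Step 1: complete paths are nearly orthogonal.* By (2), a complete path $\pi$ from $s_j$ satisfies
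$$M_\pi\mathcal T^j\subseteq\mathcal Q\subseteq\mathbb B.\tag{4}$$
By Fact 1, for each unit vector $x$, at least one of $x$ and $-x$ belongs to $\mathcal T^j$. Hence $\|M_\pi\|\le1$.

Let $\Delta_v$ be the largest value of $|\det M_\beta|$ over paths $\beta$ from $v$ to the sink. It equals one at the sink. It also equals one at the sources, because the empty word was selected.

Let $e$ be an edge from $v$ to $v'$, and let $\alpha$ be the part before $e$ of a selected path through $e$. Then
$$|\det M_\alpha|\,\Delta_v\le1,\qquad|\det M_\alpha|\,|\det M_e|\,\Delta_{v'}\ge\lambda^{3k}.$$
Thus $|\det M_e|\,\Delta_{v'}/\Delta_v\ge\lambda^{3k}$. Multiplying along a complete path, which has at most $m+1$ edges, gives
$$|\det M_\pi|\ge\lambda^{3k(m+1)}>\lambda^K.$$
So all singular values of $M_\pi$ lie in $(\lambda^K,1]$.

*Step 2: complete paths are close to admissible words.* Let $\pi$ be a complete path from $s_j$. For $i=1,2,3$, put $y_i=M_\pi^\top q_i/\|M_\pi^\top q_i\|$. Then
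$$\langle q_i,M_\pi y_i\rangle=\|M_\pi^\top q_i\|>\lambda^K.$$
By (4), $y_i\notin\mathcal T^j$. It therefore lies in a cut $(u_i,t_i)$ removed from $\mathcal T^j$, and $M_\pi^\top q_i=p(u_i,t_i)+O(\delta)$.

Since $M_\pi M_\pi^\top$ is within $O(\delta)$ of the identity,
$$\langle p(u_1,t_1),p(u_s,t_s)\rangle=\langle q_1,q_s\rangle+O(\delta)\qquad(s=2,3).$$
The left side ranges over a finite set independent of $\lambda$, so for small $\delta$ the error term is zero. By (G2), the three words $u_i$ equal a single word $u(\pi)$. Also $\{t_1,t_s\}=\{1,s\}$ for $s=2,3$, so $t_i=i$. As $q_1,q_2,q_3$ form a basis,
$$M_\pi=R_{u(\pi)}+O(\delta).\tag{5}$$
By Fact 1(i), $u(\pi)\in\mathcal L^j_K$ for System B, and $u(\pi)\in\mathcal L_k^j$ for System C. If $\pi$ was selected for $u$, then $u(\pi)=u$.

*Step 3: labels in the free group.* For each vertex $v$, fix a path $\beta_v$ to the sink. At a source, take the path selected for the empty word. For an edge $e$ from $v$ to $v'$, choose a path $\alpha$ from a source to $v$, and put
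$$g_e=u(\alpha\beta_v)^{-1}\,u(\alpha e\beta_{v'})\in F.$$
By (5),
$$M_{\beta_{v'}}M_eM_{\beta_v}^{-1}=M_{\alpha e\beta_{v'}}M_{\alpha\beta_v}^{-1}=R_{g_e}+O(\delta).$$

Write $g_\pi$ for the product of the labels along a path. Along a complete path the matrices on the left telescope to $M_\pi$, so $R_{g_\pi}=R_{u(\pi)}+O(\delta)$. Both group elements have length at most $2K(|\mathcal E|k+1)$. There are finitely many such elements, and their rotations are distinct. Hence $g_\pi=u(\pi)$ for small $\delta$.

*Step 4: removing the inverse letters.* We move labels across vertices, as in the minimization of transducers (see Mohri, 2000).

Let $P_v$ be the set of products $g_\alpha$ over all paths $\alpha$ from a source to $v$. By Step 3, $P_vg_{\beta_v}$ consists of words without inverse letters. Let $z_v$ be their longest common suffix, and put $\gamma_v=g_{\beta_v}z_v^{-1}$. At the sink, put $\gamma_v=1$ instead. At the sources, the formula already gives $\gamma_v=1$.

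Every $P_v\gamma_v$ consists of words. Except at the sink, these words have no nonempty common suffix.

Relabel each edge $e$ from $v$ to $v'$ by $w_e=\gamma_v^{-1}g_e\gamma_{v'}$. Products along complete paths are unchanged. For every $x\in P_v\gamma_v$, the element $y=xw_e$ belongs to $P_{v'}\gamma_{v'}$ and is therefore a word.

The reduced form of $w_e=x^{-1}y$ is thus $\bar x^{-1}\bar y$, where $\bar x$ is a suffix of $x$ and $\bar y$ is a word. Reduced forms are unique, so $\bar x$ is a suffix of every $x\in P_v\gamma_v$. It is therefore empty, and $w_e$ is a word.

Finally, bypass every former gate that has only one outgoing edge left, concatenating the labels. The resulting word diagram has at most $m$ gates and reads exactly the words $u(\pi)$. ∎

### A.5 Proof of Theorem 1

A diagram with $m$ gates has at most $2^m$ complete paths from each source.

A procedure with $m$ basic iterations and free intersections also produces sets of the form (2). Each matrix $M_\pi$ is then the ordered product of the matrices of a subset of the basic iterations. Again there are at most $2^m$ of them.

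The matrices $A_u$ are distinct, so Lemma 1 gives $2^m\ge|\mathcal L_k^j|$ for every $j$. Finally, $\max_j|\mathcal L_k^j|\ge a_k/|\mathcal V|\geq2^{h(\mathcal G)k}/|\mathcal V|$. ∎

### A.6 Proof of Lemma 3

Put $r=N-11$, and suppose that there are at most $rk$ gates. We show that some word of length $k$ is not read.

Order the gates so that all edges point forward. Divide them into $k$ consecutive *blocks*, possibly empty, of at most $r$ gates each. An edge leaving a gate belongs to the block of that gate. Block numbers do not decrease along a path.

Call an edge *empty*, *short* or *long* if its label has zero, one or more letters, respectively. Let $n_t$ be the number of long edges in block $t$.

A *cluster* of a block is a connected component of the undirected graph formed by its gates and the empty edges between them. A cluster with $s$ gates has $2s$ outgoing edges, of which at least $s-1$ are empty. It therefore has at most $s+1$ nonempty ones.

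*Step 1: good words.* Let $x$ be a word of length $t-1$. For $t\ge2$, a cluster of block $t$ is *active* for $x$ if some nonempty edge of block $t$ ends in the cluster and has a label that is a suffix of $x$. For $t=1$, a cluster of block 1 is active if the edge from the source ends in it.

The empty word is *good*. A word $x\sigma$ of length $t\le k$ over the $N$ letters is good if $x$ is good and both of the following hold.

- **(a)** $\sigma$ is not the label of a short edge leaving a cluster of block $t$ that is active for $x$.
- **(b)** For each $t'\le t$, no long edge of block $t'$ has a label of length at least $t-t'+1$ that is a suffix of $x\sigma$.

Condition (b) says that the label of a long edge of block $t'$ never occurs in an interval containing position $t'$.

*Step 2: good words of length $k$ are not read.* Suppose that a complete path reads such a word. We claim that its $t$-th letter lies on an edge of a block with number greater than $t$. For $t=k$ this is a contradiction.

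Take the least $t$ for which the claim fails, and let $e'$ be the edge carrying letter $t$. If $t\geq2$, the edge $e$ carrying letter $t-1$ is in a block with number at least $t$. So $e$ and $e'$ are both in block $t$. If $t=1$, then $e'$ is in block 1.

By (b), $e'$ is not long, so it is short. For $t\ge2$, the label of $e$ then ends at position $t-1$. All edges between $e$ and $e'$ are empty and join gates of block $t$. Hence $e'$ leaves an active cluster. The same holds for $t=1$, with the source edge in place of $e$. This contradicts (a).

*Step 3: good words exist.* We use inductive counting of the kind in Rosenfeld (2020). Let $c_t$ be the number of good words of length $t$, so that $c_0=1$. We prove that
$$c_t\ge(5+n_t/4)\,c_{t-1}.\tag{6}$$
Assume (6) for all smaller indices, and consider the $Nc_{t-1}$ extensions of good words of length $t-1$.

First consider (b). A given word $w$ is a suffix of at most $c_{t-|w|}$ extensions, and of none if $|w|>t$. Thus the long edges of block $t$ exclude at most $n_tc_{t-1}/5$ extensions. Those of a block $t'<t$ exclude at most $n_{t'}c_{t'-1}\le4c_{t'}$. Summing over $t'<t$ gives at most $5c_{t-1}$.

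Next consider (a). Suppose that block $t$ has $g$ clusters and $b$ short edges, and that these edges carry $d$ different labels. Then
$$b+n_t\le r+g.\tag{7}$$
Choose $x$ uniformly among the good words of length $t-1$. Let $p_\kappa$ be the probability that cluster $\kappa$ is active, and let $P=\sum_\kappa p_\kappa$.

By induction, a given word of length $l$ is a suffix of $x$ with probability at most $5^{-l}$. Choose one short edge for each of the $d$ labels. Their contributions to $P$ sum to at most one, since $x$ has at most one last letter. Therefore
$$P\le1+\frac{b-d}{5}+\frac{n_t}{25}.\tag{8}$$
This also holds for $t=1$, where $P\le1$.

Let $\nu$ be the expected number of letters excluded by (a), and let $s_\kappa$ be the size of cluster $\kappa$. We have $\nu\le d$, and also
$$\nu\le\sum_\kappa(s_\kappa+1)p_\kappa\le\sum_\kappa(s_\kappa-1)+2P\le r-g+2P.$$
Adding these two bounds and using (7) and (8) gives
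$$2\nu\le2r+2-\tfrac35(b-d)-\tfrac{23}{25}n_t.$$
Hence $\nu\le r+1-\frac{23}{50}n_t$.

Combining the exclusions, we obtain
$$\frac{c_t}{c_{t-1}}\ge N-(r+1)+\tfrac{23}{50}n_t-\tfrac15n_t-5=5+\tfrac{13}{50}n_t.$$
This proves (6). In particular, $c_k>0$. ∎

### A.7 Proof of Theorem 2

The claimed bound is at most $|\mathcal E|k$, so we may assume that the scheme has $m\le|\mathcal E|k$ steps. Take the word diagram given by Lemma 2. The edge leaving each source is empty, because the empty word is read.

Consider the complete paths from $s_j$ that read a word of length $k$ in the loop labels of $j$. Let $\Omega_j$ be the set of gates that lie on such a path with at least one letter still to be read.

The sets $\Omega_j$ are disjoint. Suppose that a gate belonged to both $\Omega_j$ and $\Omega_{j'}$ with $j\ne j'$. Follow the first path up to that gate, and the second path after it. This reads, from $s_j$, loop labels of $j$ followed by a nonempty word of loop labels of $j'$. Since labels are distinct, that word is not in $\mathcal L^j$, contrary to Lemma 2.

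Now let $N_j\ge12$. Keep $s_j$ and the gates of $\Omega_j$, and redirect to the sink every edge that leaves this set, keeping its label. The resulting diagram still reads all words of length $k$ in the loop labels of $j$. Lemma 3 gives $|\Omega_j|>(N_j-11)k$, and summing over $j$ proves the bound.

The statement for arbitrary switching follows from this bound, Theorem 1 and Proposition 1. ∎

### A.8 Proof of Theorem 3

Since $\ell(k)\le k$, the claimed bound is at most $|\mathcal E|k$. We may therefore apply Lemma 2 and consider a word diagram that reads exactly $\mathcal L_k^j$ from each $s_j$.

Let $H(v)$ be the greatest length of a word on a path from $v$ to the sink. Then $H(s_j)=k$, and $H(v)\le k$ for all $v$. The *slack* of an edge $e$ from $v$ to $v'$ with label $w_e$ is
$$H(v)-|w_e|-H(v')\ge0.$$
Every vertex other than the sink has an outgoing edge of zero slack. Choose one and call it *preferred*.

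Let $m_0$ and $m_1$ be the numbers of other edges with zero and positive slack, respectively. The diagram has $m_0+m_1$ gates.

*The bound on $m_1$.* A complete path reads a word whose length is $k$ minus the total slack of the path. All lengths $0,\dots,k$ occur. The positive slacks therefore have at least $k+1$ different subset sums, so $m_1\ge\ell(k)$.

*The bound on $m_0$.* Identify the labels with the edges of $\mathcal G$. Represent a walk of length $k$ by the indicator vector of its (position, label) pairs in $\mathbb R^{k\times|\mathcal E|}$.

These vectors span the space of flows that satisfy conservation at each node between consecutive positions. Indeed, their sum is a strictly positive flow by Assumption 3, and every nonnegative flow decomposes into walks. There are $(k-1)|\mathcal V|$ conservation equations, so the span has dimension at least
$$k|\mathcal E|-(k-1)|\mathcal V|.\tag{9}$$

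A path reading a word of length $k$ uses only edges of zero slack. On such a path, an edge $e$ from $v$ to $v'$ always occupies the positions $k-H(v)+1,\dots,k-H(v')$. It thus contributes a fixed vector $\chi(e)$.

Let $\psi(v)$ be the sum of these vectors along the preferred path from $v$ to the sink. The vector of any complete path of zero slack from $s_j$ equals
$$\psi(s_j)+\sum_{e:\,v\to v'}\big(\chi(e)+\psi(v')-\psi(v)\big),$$
where the sum is over the edges of the path. The terms of preferred edges vanish. Hence the vectors of all walks of length $k$ lie in a space of dimension at most $|\mathcal V|+m_0$. Comparison with (9) gives $m_0\ge(|\mathcal E|-|\mathcal V|)k$.

The upper bounds are those of Proposition 1. ∎

### A.9 Proof of Corollary 2

The first statement follows from Proposition 1 and Theorem 1.

Suppose that the $i$-th matrix is used in $m_i$ basic iterations, and let $m=\sum_im_i$. The products $M_\pi$ have at most
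$$\prod_{i=1}^r(m_i+1)\le(1+m/r)^r$$
different determinants. By Lemma 1, these include the $k+1$ values $\lambda^{3t}$ with $0\le t\le k$. ∎

### A.10 Proof of Proposition 2

(i) The set $\mathcal L=\mathcal L^1\cup\mathcal L^{\tau+1}$ consists of the words in which every maximal run, except possibly the last, has length at least $\tau$. The nonempty words of $\mathcal L^1$ are those that begin with 1.

Put $\mathcal H(i,r,\mathcal Z)=\bigcap_{t=0}^r\mathcal C(i^t,\mathcal Z)$. By (3), this costs $\ell(r)$ steps. Compute $\mathcal Y_i=\mathcal H(i,k,\mathcal X)$ for $i=1,2$, and then
$$\mathcal U_0=\mathcal Y_1\cap\mathcal Y_2,\qquad\mathcal U_{l+1}=\mathcal U_l\cap\mathcal C\big(i_l^\tau,\mathcal H(i_l,2\tau,\mathcal U_l)\big),$$
where $i_l$ alternates between 1 and 2.

The set $\mathcal U_l$ is the intersection of $\mathcal C(u,\mathcal X)$ over the words $u$ formed as follows. There are $l$ slots with alternating letters. Each contributes either nothing or between $\tau$ and $3\tau$ copies of its letter. A final run of length at most $k$ follows. All these words belong to $\mathcal L$.

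Conversely, a run of length $r\ge\tau$ has $s=\lceil r/(3\tau)\rceil$ satisfying $2s-1\le r/\tau$. It splits into $s$ pieces with lengths in $[\tau,3\tau]$, which fit into $2s-1$ consecutive slots. At most one slot is skipped at the start to match the first letter. So $l=\lfloor k/\tau\rfloor+1$ slots cover all words of $\mathcal L$ of length at most $k$.

By termination, $\mathcal U_l=\mathcal S_M^1\cap\mathcal S_M^{\tau+1}$ for this $l$. By the same comparison of word sets,
$$\mathcal S_M^1=\mathcal Y_1\cap\mathcal C\big(1^\tau,\mathcal H(1,k,\mathcal U_l)\big),$$
and symmetrically for $\mathcal S_M^{\tau+1}$. Each of the other $2\tau-2$ nodes has one outgoing edge, and its set follows from (1) in one step.

The total is $l(\ell(2\tau)+1)+4\ell(k)+2\tau+1$, and $\ell(2\tau)\le\log_2\tau+2$.

(ii) Concatenate $\lfloor k/(\tau+s)\rfloor$ alternating runs, beginning with the letter 1, with lengths in $\{\tau+1,\dots,\tau+s\}$. This gives $s^{\lfloor k/(\tau+s)\rfloor}$ words of $\mathcal L_k^1$. Now apply Theorem 1. ∎

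### A.11 Proof of Proposition 3

For a dyadic $\xi\in[-1,1]$, let $d(\xi)$ be the least $d\geq0$ such that $2^d\xi$ is an integer. Then
$$\mathcal B_l=\{x:|x(\xi)|\le\lambda^{-d(\xi)}\text{ whenever }d(\xi)\le l\}.$$

The coefficient of $\xi^2$ in any $x\in\mathcal X$ has modulus at most two. Let $x\in\mathcal B_k$ and $d(\xi)=k+1$. Comparing $x(\xi)$ with the mean of the values at $\xi\pm2^{-k-1}$ gives
$$|x(\xi)|\le\lambda^{-k}+4^{-k}/2\le\lambda^{-k-1}.$$
Hence $\mathcal B_{k+1}=\mathcal B_k$.

Put $d=\lfloor k-1-\frac12\log_2k\rfloor$. The claimed bound is trivial if $d<1$. Otherwise,
$$\lambda^{-d}-1<d\,4^{-k}\le4^{-d-1}.$$
For each of the $2^d$ points $\xi_0$ with $d(\xi_0)=d$, consider
$$x(\xi)=\lambda^{-d}-(\xi-\xi_0)^2/4.$$
This polynomial is positive on $[-1,1]$ and meets the upper constraint at $\xi_0$ with equality. It meets every other constraint strictly. This is immediate when $d(\xi)\ge d$. When $d(\xi)<d$, it follows from $|\xi-\xi_0|\ge2^{-d}$.

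By symmetry, $\mathcal B_k$ has at least $2^{d+1}$ facets. By (2), a scheme with $m$ steps describes it with at most $6\cdot2^m$ linear inequalities. Therefore $m\ge d-1\geq k-\frac12\log_2k-3$. ∎
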